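# The Generalization Error of Heterogeneous Decentralized Federated Learning over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning over wireless links, generalization is affected by the communication topology, the channel noise and the heterogeneity of the data. Existing upper bounds summarize each factor by a separate number. We determine their joint effect. Fix any gossip matrix, any noise levels, any number of rounds and any atomless local distributions, and assume a signal-to-noise condition on individual samples. We show that the worst-case generalization error over smooth local objectives, convex or not, equals the average value of an explicit convex program, up to a factor of five. The formula shows that topology and heterogeneity act only together. With equal noise levels, identical distributions give the centralized rate on every graph, and the complete graph gives it for all distributions. Rearranging the same $N$ devices on the same ring can change the error by a factor of order $N^{1/4}$. We also give a random wiring rule that restores the centralized rate with a number of links per device that depends on the heterogeneity and not on $N$, and we prove a nearly matching converse.

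## I. Introduction

Federated Edge Learning (FEEL) trains a model on data held by wireless devices. In Decentralized Federated Learning (DFL) there is no server, and each device receives a noisy average of its neighbors' models. A system designer would like to know how much the resulting model can overfit.

Three features of the system bear on this question. Channel noise hides individual samples. The topology decides whose noise hides whose samples. The devices also collect data from different distributions. Wu, Xu, Yu and Liu [1] posed the problem of treating all three at once. Their mutual-information bound involves the second eigenvalue $\lambda$ of the gossip matrix, the total noise power, the model dimension, and the total variation distances $D_i$ between the local and average distributions. It decays as $n^{-1/2}$ in the local sample size $n$, and it has no accompanying lower bound.

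Other work covers parts of the problem. For noiseless links, the stability bounds of [2], [3] deteriorate on sparse graphs, [4] obtains graph-independent bounds, and [5] studies high-probability bounds. Centralized noisy SGD has bounds of order $n^{-1/2}$ [6] and $n^{-1}$ [7]. Applied to the joint state of a network, these credit each sample only with the noise added where its gradient enters. Gains from model averaging are proved in [8] under structural assumptions on the loss. Privacy analyses of gossip [9], [10] do exploit the noise of other devices. However, the nearly tight guarantees of [10] exclude gradients evaluated at hidden local models, and privacy guarantees do not depend on the data distributions.

This paper gives matching upper and lower bounds for each network and each tuple of atomless distributions. To our knowledge, no such characterization was known. The relevant measure of heterogeneity is the posterior probability $p_i(z)$ that a sample $z$ belongs to device $i$. The generalization error is governed by the size of the vector $p(z)$, measured in a way that depends on the graph, the noise and the negative curvature of the objectives.

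The upper bound builds on two known techniques. One is the gradual shifting of noise from privacy amplification by iteration [11], [12]. The other is the second-moment method for mixtures [13]. The benefit of not knowing who owns a sample is analogous to amplification by shuffling [14]. Our contribution is to combine these on a graph and to show, by duality, that the best shift identifies a worst-case learning problem.

## II. Theoretical Framework

### A. Problem Formulation

There are $N\ge2$ devices. Device $i$ holds $n$ samples $Z^i_1,\dots,Z^i_n$ drawn from a distribution $\mu_i$ on a standard Borel space $\mathcal Z$. All samples are independent, and $S$ denotes the whole dataset. Put
$$\bar\mu=\frac1N\sum_i\mu_i,\qquad p_i(z)=\frac1N\frac{d\mu_i}{d\bar\mu}(z).$$
Then $p(z)$ is a probability vector. It is uniform when the distributions are identical. It is a unit vector $\delta_i$ when they are mutually singular.

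Device $i$ has a local objective $\ell_i(w,z)$, $w\in\mathbb R^d$, which may include its own regularizer. In round $t=1,\dots,T$ it selects a fresh, uniformly random batch of $b$ of its $n$ samples. Let $g^i_t$ be the batch average of $\nabla\ell_i(W^i_{t-1},\cdot)$.

The gossip matrix $\Theta=[\theta_{ij}]$ is symmetric and doubly stochastic. The noise levels are $\sigma_i>0$, and the $\epsilon^i_t\sim\mathcal N(0,I_d)$ are independent. Starting from $W_0^i=0$, each device takes a gradient step and then averages over the air:
$$W_t^i=\sum_j\theta_{ij}\big(W^j_{t-1}-\eta g^j_t\big)+\sigma_i\epsilon^i_t. \tag{1}$$
We also treat the DFL rule of [1], in which the two steps run in parallel:
$$W_t^i=\sum_j\theta_{ij}W^j_{t-1}-\eta g^i_t+\sigma_i\epsilon^i_t. \tag{2}$$
Rule (1) is meant unless we say otherwise. The output is $W=\frac1N\sum_iW^i_T$. It is evaluated by a measurable loss $\ell_0(w,z)\in[0,1]$, such as the classification error.

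**Definition 1 (Generalization error).**
$$\mathrm{gen}=\mathbb E\Big[\frac1N\sum_{i=1}^N\Big(\mathbb E_{Z\sim\mu_i}\ell_0(W,Z)-\frac1n\sum_{j=1}^n\ell_0(W,Z^i_j)\Big)\Big].$$

### B. Generalization Analysis

**Assumption 1 (Curvature).** Each $\ell_i(\cdot,z)$ is $C^2$ and satisfies $-\rho I\preceq\nabla^2\ell_i\preceq\eta^{-1}I$, where $\rho\ge0$.

**Assumption 2 (Bounded gradient spread).** For all $i,w,z,z'$, we have $\|\nabla\ell_i(w,z)-\nabla\ell_i(w,z')\|\le\xi$.

An $L$-Lipschitz, $\beta$-smooth loss with $\eta\le1/\beta$ satisfies these with $\rho=\beta$ and $\xi=2L$. Convex losses have $\rho=0$. We write $\gamma=\eta\rho$.

Let $\mathcal G$ be the supremum of $|\mathrm{gen}|$ over the dimension $d$, the evaluation loss, and all objectives satisfying both assumptions. The network and the distributions $\mu_i$ are held fixed.

To describe $\mathcal G$, set $(A,B)=((1+\gamma)\Theta,\Theta)$ for rule (1), and $(A,B)=(\Theta+\gamma I,I)$ for rule (2). Call a sequence $f=(f_1,\dots,f_T)$ in $\mathbb R_+^N$ *feasible* if $f_T$ is a constant vector and $f_t\le Af_{t+1}$ entrywise for $t<T$. Put $\|f\|_\sigma^2=\sum_{t,j}\sigma_j^2f_t(j)^2$.

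**Definition 2 (Visibility).** For a probability vector $p$, let
$$V(p)=\max\Big\{\sum_{t=1}^T\langle Bp,f_t\rangle:\ f\text{ feasible},\ \|f\|_\sigma\le1\Big\}. \tag{3}$$
Define
$$\Lambda=\frac{\eta\xi}{n}\,\mathbb E_{Z\sim\bar\mu}V\big(p(Z)\big).$$

Problem (3) is a second-order cone program in $NT$ variables. The main theorem uses the condition
$$\frac{\eta^2\xi^2}{\sigma_{\min}^2}\Big(\frac1{b^2}+\frac{T}{bn}\Big)\le\frac18 . \tag{4}$$
It asks that the energy contributed by one sample, both in a single use and in expectation over the whole run, be below the noise variance. For full batches it amounts to $n\gtrsim\eta\xi\sqrt T/\sigma_{\min}$.

**Theorem 1 (Generalization error of DFL over Gaussian channels).** *Assume (4). Then $\mathcal G\le\Lambda$. If the $\mu_i$ are atomless, then*
$$\frac{\Lambda}{5}\le\mathcal G\le\Lambda .$$

*Proof sketch and Remark for Theorem 1:* Replacing a sample creates a perturbation that spreads through $\Theta$ and grows by a factor of at most $1+\gamma$ per round. We cancel it by shifting the noise at devices and rounds of our choice. Given the sample, its owner has law $p(z)$. A second-moment calculation shows that only the energy of the shift *averaged over the owner* matters. The least such energy is at most $V(p)^2$. Conversely, a maximizer of (3) prescribes a curvature for each device and round, and these curvatures carry the sample into the output with the matching signal-to-noise ratio.

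The upper bound does not depend on $d$ and decays as $1/n$. Since $V(p)\le\sqrt T/\sigma_{\min}$, it grows at most as $\sqrt T$, even without convexity.

**Theorem 2 (The parallel rule).** *For rule (2), assume (4), $\gamma\le1$, and $\theta_{ii}\ge1/2$ for all $i$. Then $\mathcal G\le\Lambda$. If the $\mu_i$ are atomless, then $\mathcal G\ge\frac{\sigma_{\min}}{25\,\sigma_{\max}}\Lambda$.*

*Proof sketch and Remark for Theorem 2:* The upper bound is proved in the same way. Under rule (2), a device's curvature cannot suppress what it sends to its neighbors in the current round. The lower bound therefore smooths the maximizer of (3) before using it.

Now suppose that all noise levels equal $\sigma_0$, and write
$$\Lambda=\kappa\cdot\frac{\eta\xi\sqrt T}{\sigma_0\,n\sqrt N}. \tag{5}$$
The second factor is the rate of [7] for a server that averages the $N$ gradients and adds noise of variance $\sigma_0^2/N$. This is also the variance of the noise in the network average. Thus $\kappa$ is the price of decentralization.

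**Corollary 1 (Topology and heterogeneity act together).** *With equal noise levels,*
$$1\le\kappa\le\sqrt N\,\mathbb E\|\Theta p(Z)\|\le1+\frac2{\sqrt N}\sum_i\mathrm{TV}\Big(\sum_j\theta_{ij}\mu_j,\ \bar\mu\Big). \tag{6}$$
*Let $\tau=\min\{T,\lceil1/\gamma\rceil\}$, with $\tau=T$ if $\gamma=0$. Then also*
$$\kappa^2\le\frac{45N}{\tau}\sum_{j=1}^\tau\mathbb E\|\Theta^jp(Z)\|^2 . \tag{7}$$

In particular, $\kappa=1$ on every graph when the distributions are identical. Likewise $\kappa=1$ for all distributions on the complete graph with uniform weights. More generally, $\kappa=1$ whenever each weighted neighborhood has distribution $\bar\mu$. Related notions appear in the analysis of optimization error: the effective number of neighbors [15] and neighborhood heterogeneity [16].

The next theorem describes what happens without condition (4).

**Theorem 3 (Arbitrary signal-to-noise ratio).** *Let $b=n$, let the $\mu_i$ be atomless, and put $m_i=\eta\xi V(\delta_i)/n$.*

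*(a) $\mathcal G\le\frac1N\sum_i\min\{1,m_i\}$.*

*(b) If the $\mu_i$ are mutually singular, then $\mathcal G\ge\frac1{4N}\sum_i\min\{1,m_i\}$.*

*(c) If $m_i\ge4\sqrt{\log(4N)}$ for all $i$, then $\mathcal G\ge1/2$, whatever the distributions are.*

*Proof sketch and Remark for Theorem 3:* Parts (a) and (b) apply the previous argument with the owner known. In (c), the signal is strong enough to try all $N$ possible owners.

Part (c) shows that a condition like (4) is necessary. Take identical distributions, equal noise, $\gamma=1$, $\theta_{ii}\ge1/2$ and $T\ge N$. The feasible sequence $(\delta_i,\dots,\delta_i,\mathbf 1)$ gives $V(\delta_i)\ge\sqrt{T/8}/\sigma_0$. If $\eta\xi\sqrt T/(\sigma_0n)=12\sqrt{\log(4N)}$, then $\mathcal G\ge1/2$, whereas $\Lambda=12\sqrt{\log(4N)/N}$. So the constant $1/8$ in (4) cannot be replaced by a large multiple of $\log N$.

## III. Method

Theorem 1 turns topology design into the problem of making $\kappa$ small with few links. When the links can be chosen, the following rule needs no access to the samples: *fix a sparse expander, and assign the devices to its vertices uniformly at random.*

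Let $\lambda$ be the operator norm of $\Theta$ on $\mathbf 1^\perp$, and measure heterogeneity by
$$H=\frac1N\sum_i\chi^2(\mu_i\|\bar\mu)=N\,\mathbb E\|p(Z)\|^2-1 .$$
We say that the data form *$K$ groups* if there are $K$ mutually singular atomless distributions, each held by $N/K$ devices. In that case $1+H=K$.

**Theorem 4 (Links needed for the centralized rate).** *Assume equal noise levels, $\gamma\le1$, $T\ge N$ and $\Delta\ge18$.*

*(a) If $\lambda\le3/\sqrt\Delta$, then for any distributions a random assignment gives*
$$\mathbb E\kappa\le3\,(1+H)^{\log(1+\gamma)/\log(\Delta/9)} .$$

*(b) If the data form $K$ groups and $\Theta$ has at most $\Delta$ nonzero entries per row, then every assignment has*
$$\kappa\ge\tfrac18\,(1+H)^{\log(1+\gamma)/\log\Delta}.$$

For fixed $\Delta$ and large even $N$, the hypothesis of (a) can be met with $\Delta$ nonzero entries per row. By Friedman's theorem [17], the nontrivial adjacency eigenvalues of a random $(\Delta-1)$-regular graph are at most $2\sqrt{\Delta-2}+o(1)$ in absolute value, with high probability. It then suffices to add self-loops and use weights $1/\Delta$.

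Taking $\Delta\ge18(1+H)^\gamma$ gives $\mathbb E\kappa\le3e$. By (b), a bounded $\kappa$ requires $\Delta\ge(1+H)^{\Omega(\gamma)}$ for grouped data. The required degree is therefore set by heterogeneity and non-convexity, and not by the size of the network.

## IV. Worked Examples

**Placement on a ring.** Give weight $1/2$ to each device and $1/4$ to each of its two neighbors. Let the data form $K$ groups. In the *contiguous* placement each group occupies an arc. In the *interleaved* placement device $j$ belongs to group $j \bmod K$.

**Corollary 2.** *With equal noise levels, $\gamma\le1$ and $T\ge N$, up to absolute constants,*
$$\kappa^2_{\rm contiguous}\asymp\min\Big\{K,\ 1+\frac N{\sqrt\tau}\Big\},\qquad \kappa^2_{\rm interleaved}\asymp1+\frac K{\sqrt\tau}.$$

For convex objectives with $T=N$ and $K=\sqrt N$, this gives $\kappa\asymp N^{1/4}$ and $\kappa\asymp1$, respectively. The two systems have the same graph, the same noise and the same distances $D_i=1-1/K$. No bound expressed in those quantities can be tight for both.

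**Unequal noise on the complete graph.** Let $\theta_{ij}=1/N$, and let $U$ be any set of at least $N/(1+\gamma)$ devices. The sequence $(\mathbf 1_U,\dots,\mathbf 1_U,\mathbf 1)$ is feasible, so for every $p$,
$$V(p)\ge\frac{\sqrt T}{1+\gamma}\Big(\sum_{j\in U}\sigma_j^2+\frac1T\sum_j\sigma_j^2\Big)^{-1/2}.$$
In a long non-convex run, the noise outside $U$ can thus be rendered ineffective. Total noise power is not the right parameter even on the complete graph.

## V. Conclusion

Under condition (4), the program (3) determines the worst-case generalization error of DFL within a factor of five, for every topology, noise profile and tuple of atomless distributions. With equal noise, decentralization is costly only when gossip fails to conceal where a sample came from.

The result is a worst-case statement about a bounded evaluation loss. The lower bounds use high-dimensional objectives with device-specific regularizers. Restricting the dimension, or requiring one common objective, may reduce the error. The exact dependence on general distributions outside (4) also remains open.

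## Appendix

Throughout, $a=\eta^2\xi^2/(b\sigma_{\min})^2$ and $q=b/n$. Condition (4) reads $a(1+qT)\le1/8$. For sequences in $\mathbb R^N$, put
$$\langle u,u'\rangle_*=\sum_{t,j}u_t(j)u'_t(j)/\sigma_j^2 .$$

### A. Proof of the upper bounds in Theorems 1 and 2

An *input* is a sequence $r_1,\dots,r_T\in\mathbb R^N_+$. A *plan* for $r$ is a sequence $u_1,\dots,u_T\in\mathbb R_+^N$ for which there are $x_0=0$ and $x_1,\dots,x_{T-1}\in\mathbb R^N_+$ such that, with $y_t=Ax_{t-1}+Br_t$,
$$x_t+u_t=y_t\quad(t<T),\qquad\langle\mathbf 1,u_T\rangle=\langle\mathbf 1,y_T\rangle .$$
Here $y_t$ bounds the perturbation, $u_t$ is the part cancelled, and $x_t$ is the part carried forward. A nonnegative combination of plans is a plan for the same combination of inputs.

**Lemma 1.** *The constant input $r_t=p$ has a plan $u^\star$ with $\|u^\star\|_*\le V(p)$.*

*Proof.* The plans form a nonempty compact convex set. Let $u^\star$ have least norm, and put $h_t(j)=u^\star_t(j)/\sigma_j^2$. Only the sum of $u_T$ is constrained, so minimality makes $h_T$ constant. Minimality also gives $\sum_t\langle h_t,u_t\rangle\ge\|u^\star\|_*^2$ for every plan $u$.

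Define $f_T=h_T$ and $f_t=\min\{h_t,Af_{t+1}\}$ entrywise. Then $f$ is feasible and $\|f\|_\sigma\le\|h\|_\sigma=\|u^\star\|_*$.

Take a plan that, for $t<T$, sets $u_t(j)=y_t(j)$ if $h_t(j)\le(Af_{t+1})(j)$ and $u_t(j)=0$ otherwise. It satisfies
$$\langle f_t,y_t\rangle=\langle h_t,u_t\rangle+\langle Af_{t+1},x_t\rangle\quad(t<T),\qquad\langle f_T,y_T\rangle=\langle h_T,u_T\rangle .$$
Since $A$ is symmetric, we also have $\langle f_t,y_t\rangle=\langle Af_t,x_{t-1}\rangle+\langle f_t,Bp\rangle$. Summing over $t$ gives
$$\|u^\star\|_*^2\le\sum_t\langle h_t,u_t\rangle=\sum_t\langle f_t,Bp\rangle\le V(p)\|u^\star\|_* .\qquad\square$$

The *unit input* $(i,s)$ equals $\delta_i$ in round $s$ and zero in all other rounds.

**Lemma 2.** *For each $p$ there are plans $u^{i,s}$ for the unit inputs such that*
$$\Big\|\sum_{i,s}p_iu^{i,s}\Big\|_*^2\le2V(p)^2,\qquad\Big\|\sum_{s\in\mathcal T}u^{i,s}\Big\|_*^2\le\frac{2|\mathcal T|}{\sigma_{\min}^2}$$
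*for every $i$ and every $\mathcal T\subseteq[T]$.*

*Proof.* In round $t<T$, the plan $u^\star$ cancels the fraction $u^\star_t(j)/y_t(j)$ at device $j$, where $0/0=1$. In round $T$ it divides the remainder in proportion to $\sigma_j^2$. Apply these same fractions to the unit input $(i,s)$, and call the resulting plan $v^{i,s}$. By linearity, $u^\star=\sum_{i,s}p_iv^{i,s}$.

Call $(i,s)$ *good* if $\langle v^{i,s},\sum_{s'}v^{i,s'}\rangle_*\le\sigma_{\min}^{-2}$, and *bad* otherwise. For a good pair, let $u^{i,s}=v^{i,s}$. For a bad pair, let $u^{i,s}$ be the immediate plan, which equals $B\delta_i$ in round $s$ and zero otherwise.

All plans are nonnegative. Hence the good terms with $s\in\mathcal T$ have a sum of squared norm at most their number divided by $\sigma_{\min}^2$. The same holds for the bad terms, which are orthogonal. The second claim follows from $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.

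For the first claim, nonnegativity gives
$$\Big\|\sum_{\rm good}p_iu^{i,s}\Big\|_*^2\le\sum_{\rm good}p_i\langle v^{i,s},u^\star\rangle_* .$$
A bad pair satisfies $\langle v^{i,s},u^\star\rangle_*\ge p_i/\sigma_{\min}^2$. Since $\|B\|_{\rm op}\le1$,
$$\Big\|\sum_{\rm bad}p_iu^{i,s}\Big\|_*^2\le\sum_{\rm bad}\frac{p_i^2}{\sigma_{\min}^2}\le\sum_{\rm bad}p_i\langle v^{i,s},u^\star\rangle_* .$$
The two right-hand sides add up to $\|u^\star\|_*^2\le V(p)^2$. $\square$

Now fix $S$, a point $z$, and all batch indices. For $\omega=(i,j)$, let $\mathcal T_\omega$ be the set of rounds in which device $i$ selects index $j$. Let $P$ be the law of the output. Let $P_\omega$ be its law after $Z^i_j$ is replaced by $z$.

**Lemma 3.** *For each $\omega=(i,j)$, let $u_\omega$ be a plan for the input $r_t=(\eta\xi/b)\mathbb 1\{t\in\mathcal T_\omega\}\delta_i$. If $\omega,\omega'$ are i.i.d. with any law, then*
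$$\mathrm{TV}(P,\mathbb E_\omega P_\omega)\le\tfrac12\Big(\mathbb E_{\omega,\omega'}\,e^{\langle u_\omega,u_{\omega'}\rangle_*}-1\Big)^{1/2}.$$

*Proof.* Fix $\omega$ and write $u=u_\omega$. Run the algorithm on the modified data with noise $\epsilon$, and on the original data with noise $\tilde\epsilon_t=\epsilon_t+v_t$. We choose $v_t$ so that, for $t<T$, the two models at device $k$ are within distance $x_t(k)$.

By Assumption 1, a gradient step is $(1+\gamma)$-Lipschitz. For rule (2), the map $w\mapsto\theta_{kk}w-\eta\nabla\ell_k(w,\cdot)$ is $(\theta_{kk}+\gamma)$-Lipschitz, because $\theta_{kk}\ge1/2$. By Assumption 2, the replacement changes a step by at most $\eta\xi/b$.

Let $D_t^k$ be the modified model minus the original model, just before the noise of round $t$ is added. By induction, $\|D_t^k\|\le y_t(k)$. Set
$$\sigma_kv^k_t=\frac{u_t(k)}{y_t(k)}D^k_t\quad(t<T),\qquad\sigma_kv_T^k=\frac{u_T(k)}{\langle\mathbf 1,u_T\rangle}\sum_lD^l_T,$$
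with $0/0=0$. This continues the induction and makes the two final averages equal. Moreover, $\|v^k_t\|\le u_t(k)/\sigma_k$.

The map $\epsilon\mapsto\tilde\epsilon$ is triangular and invertible, so $v_t$ is a function of $\tilde\epsilon_1,\dots,\tilde\epsilon_{t-1}$. Relative to the standard Gaussian law, $\tilde\epsilon$ therefore has density
$$L_\omega=\prod_t\exp\big(\langle v_t,\tilde\epsilon_t\rangle-\|v_t\|^2/2\big).$$
Under the standard Gaussian law, the $t$-th factor of $L_\omega L_{\omega'}$ has conditional mean $\exp\langle v_t,v'_t\rangle$. This is at most the constant $\exp\sum_ku_t(k)u'_t(k)/\sigma_k^2$. Hence $\mathbb E[L_\omega L_{\omega'}]\le\exp\langle u_\omega,u_{\omega'}\rangle_*$.

The map from $\tilde\epsilon$ to the output does not depend on $\omega$. So the total variation is at most $\frac12\mathbb E|\mathbb E_\omega L_\omega-1|$, and Cauchy–Schwarz finishes the proof. $\square$

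*Proof of $\mathcal G\le\Lambda$.* Let $\omega=(I,J)$ be uniform on $[N]\times[n]$, and draw $Z\sim\mu_I$ independently of $S$. Let $S^\omega$ be $S$ with $Z^I_J$ replaced by $Z$. Then
$$\mathrm{gen}=\mathbb E\big[\ell_0(W(S),Z)-\ell_0(W(S^\omega),Z)\big]. \tag{8}$$
Given $Z=z$, the index $I$ has law $p=p(z)$ and $J$ is uniform. Both are independent of $S$ and of the batches.

Take the plans of Lemma 2 for this $p$. Put $u_\omega=(\eta\xi/b)\sum_{s\in\mathcal T_\omega}u^{I,s}$ and $X=\langle u_\omega,u_{\omega'}\rangle_*\ge0$, where $\omega'$ is a conditionally independent copy of $\omega$. Expectations below are over $\omega$, $\omega'$ and the batches.

A uniform index lies in any given batch with probability $q$. Therefore
$$\mathbb EX=\Big(\frac{\eta\xi}n\Big)^2\Big\|\sum_{i,s}p_iu^{i,s}\Big\|_*^2\le2\Big(\frac{\eta\xi}{n}V(p)\Big)^2 .$$
Lemma 2 also gives $X\le\frac12(\|u_\omega\|_*^2+\|u_{\omega'}\|_*^2)\le a(|\mathcal T_\omega|+|\mathcal T_{\omega'}|)$. Hence
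$$e^X-1\le X\exp\big(a|\mathcal T_\omega|+a|\mathcal T_{\omega'}|\big).$$

Condition on $\omega,\omega'$, and expand $X$ as a nonnegative combination of the indicators $\mathbb 1\{s\in\mathcal T_\omega,\ s'\in\mathcal T_{\omega'}\}$. In each term, rounds $s$ and $s'$ contribute at most $e^{4a}$ to the exponential. The other rounds are independent of these and of each other. By Cauchy–Schwarz, each contributes in expectation at most $1+q(e^{2a}-1)\le e^{4aq}$. Consequently
$$\mathbb E[e^X-1]\le e^{4a(1+qT)}\,\mathbb EX\le2\sqrt e\,\Big(\frac{\eta\xi}nV(p)\Big)^2 .$$

Since $2\sqrt e<4$, Lemma 3 and Jensen's inequality bound the expectation in (8), given $Z=z$, by $\eta\xi V(p(z))/n$ in absolute value. Integrating over $z$ proves the claim for both rules. $\square$

### B. Proof of the lower bounds in Theorems 1 and 2

Put $\xi'=\xi/\sqrt2$, and let $\Phi$ be the standard normal distribution function. Partition $\mathcal Z$ into finitely many cells, and let $k(z)$ be the cell containing $z$. The model will have one coordinate $w_k$ per cell.

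**Lemma 4.** *Let $\alpha_{t,i,k}\in(-\rho,1/\eta)$. Consider the process in which device $i$ uses, in round $t$, the objective*
$$\tfrac12\sum_k\alpha_{t,i,k}w_k^2-\xi'w_{k(z)}. \tag{9}$$
*There are time-independent objectives, with one extra coordinate, that satisfy Assumptions 1 and 2 and reproduce this process with probability arbitrarily close to one.*

*Proof.* Choose a smooth, compactly supported $\psi$ with $|\psi''|\le1$ and $\psi'(x)=x$ on $[-1,1]$. For example, mollify the even $C^1$ function that vanishes at $0$ and has second derivative $1,-1,1,0$ on $(0,2),(2,6),(6,8),(8,\infty)$.

Let $\alpha_0=(1/\eta-\rho)/2$. Define $c_0=0$ and $c_t=(1-\eta\alpha_0)c_{t-1}+\eta$. This sequence is strictly increasing, because $1-\eta\alpha_0>0$. Take smooth functions $\chi_t:\mathbb R\to[0,1]$ with disjoint compact supports and $\chi_t=1$ near $c_{t-1}$. With an extra coordinate $c$, which acts as a clock, set
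$$\ell_i=\frac{\alpha_0}2\big(c^2+\|w\|^2\big)-Qc-\xi'w_{k(z)}+\sum_{t,k}\chi_t(c/Q)\,(\alpha_{t,i,k}-\alpha_0)\,R^2\psi(w_k/R).$$

Assumption 2 holds by the choice of $\xi'$. The Hessian is a diagonal matrix with entries in a fixed compact subinterval of $(-\rho,1/\eta)$, plus terms that involve derivatives of $\chi_t$. For fixed $R$, those terms are uniformly $O(1/Q)$. So Assumption 1 holds for large $Q$.

Suppose that at the start of round $t$ all $|w_k|\le R$ and all values $c/Q$ are near $c_{t-1}$. Then the gradient in $w$ is that of (9), and the gradient in $c$ is $\alpha_0c-Q$. Under this linear recursion, the law of $w$ does not depend on $R$ or $Q$. Each clock equals $Qc_t$ plus a Gaussian variable whose law does not depend on $Q$. Taking $R$ large and then $Q$ large proves the lemma. $\square$

The evaluation losses below are thresholds of conditionally nondegenerate Gaussian variables. Their expectations are continuous in $\alpha$, so we may use $\alpha\in[-\rho,1/\eta]$.

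*Rule (1).* Since $\bar\mu$ is atomless, we can choose cells of $\bar\mu$-measure at most $\varepsilon$ on which $p(\cdot)$ has diameter at most $\varepsilon$. For cell $k$, let $f=f^k$ maximize (3) at $p(z)$ for some $z$ in the cell. Then $\|f\|_\sigma=1$. Also $f_T$ is a positive constant, since otherwise feasibility forces $f=0$.

For $t\ge2$, choose the curvatures so that
$$1-\eta\alpha_{t,i,k}=\frac{f_{t-1}(i)}{(\Theta f_t)(i)}\in[0,1+\gamma],$$
with $0/0=0$. The choice for $t=1$ is arbitrary.

Let $\mathbf w_t\in\mathbb R^N$ collect coordinate $k$ of all local models. Let $\nu_t(i)$ be the fraction of the batch of device $i$ that lies in cell $k$. Rule (1) gives
$$\langle f_t,\mathbf w_t\rangle=\langle f_{t-1},\mathbf w_{t-1}\rangle+\eta\xi'\langle Bf_t,\nu_t\rangle+\sum_j\sigma_jf_t(j)\epsilon^j_{t,k},$$
where the first term on the right is absent for $t=1$. Summing over $t$,
$$Y_k:=\langle f_T,\mathbf w_T\rangle=\eta\xi'\sum_t\langle Bf_t,\nu_t\rangle+\mathcal N(0,1). \tag{10}$$
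The Gaussian term is independent of the data and the batches. The variable $Y_k$ is a positive multiple of coordinate $k$ of the output, so we may take $\ell_0(W,z)=\mathbb 1\{Y_{k(z)}\le0\}$.

As $\varepsilon\to0$, the training samples and an independent test point lie in distinct cells with probability tending to one. The test loss therefore tends to $1/2$. For a uniformly chosen training sample $Z=Z^I_J$ that is alone in its cell, the first term in (10) is
$$\zeta=\frac{\eta\xi'}b\sum_{t\in\mathcal T_{(I,J)}}\big(Bf_t^{k(Z)}\big)(I)\ge0 .$$
Thus $\mathrm{gen}=\mathbb E\Phi(\zeta)-\frac12+o(1)$. Given $Z$, the index $I$ has law $p(Z)$, and $V$ is Lipschitz. So $\mathbb E\zeta=\Lambda/\sqrt2+o(1)$.

Given $(I,Z)$, the variable $\zeta$ is a weighted sum of independent Bernoulli($q$) variables. Its squared weights add up to at most $a$, because $\sum_t(Bf_t)(I)^2\le\sigma_{\min}^{-2}$. So each weight is at most $\sqrt a$, and the conditional mean is at most $q\sqrt{aT}$. By (4),
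$$\mathbb E\zeta^2\le\sqrt a\,(1+q\sqrt T)\,\mathbb E\zeta\le\sqrt{2a(1+qT)}\;\mathbb E\zeta\le\tfrac12\mathbb E\zeta .$$

For $x\ge0$ we have $e^{-x^2/2}\ge1-x$, and hence $\Phi(x)-\frac12\ge(x-x^2/2)/\sqrt{2\pi}$. Letting $\varepsilon\to0$,
$$\mathcal G\ge\frac{3}{4\sqrt{2\pi}}\cdot\frac{\Lambda}{\sqrt2}\ge\frac\Lambda5 .$$

*Rule (2).* Given a maximizer $f$, define
$$\tilde f_T=f_T,\qquad\tilde f_{t-1}=(\Theta-\tfrac12I)\tilde f_t+(\tfrac12+\gamma)f_t .$$
The matrix $\Theta-\frac12I$ is entrywise nonnegative, so backward induction gives $\tilde f\ge f$. Its operator norm is at most $1/2$. In the unweighted norm, therefore,
$$\|\tilde f\|\le\|f\|+\tfrac12\|\tilde f\|+\tfrac32\|f\| .$$
It follows that $\|\tilde f\|_\sigma\le5\sigma_{\max}/\sigma_{\min}$.

Choose $\eta\alpha_{t,i,k}=\frac12-(\frac12+\gamma)f_t(i)/\tilde f_t(i)\in[-\gamma,\frac12]$, with $0/0=0$. Then
$$\big(\Theta-\eta\,\mathrm{diag}(\alpha_{t,\cdot,k})\big)\tilde f_t=\tilde f_{t-1}.$$
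So (10) holds with $\tilde f/\|\tilde f\|_\sigma$ in place of $f$. The rest of the proof is unchanged, except that $\mathbb E\zeta$ loses a factor of at most $5\sigma_{\max}/\sigma_{\min}$. $\square$

### C. Proof of Theorem 3

(a) Condition on $\omega=(i,j)$ in (8). Apply Lemma 3 with this fixed $\omega$ and the plan of Lemma 1 for $\delta_i$, scaled by $\eta\xi/n$. The total variation is at most $\min\{1,\frac12(e^{m_i^2}-1)^{1/2}\}\le\min\{1,m_i\}$.

(b) In Appendix B, the shift $\zeta$ now equals $m_I/\sqrt2$. By concavity, $\Phi(m/\sqrt2)-\frac12\ge\frac14\min\{1,m\}$.

(c) Use one coordinate for each pair $(k,i)$, and let the linear term of device $i$ act on coordinate $(k(z),i)$. The proof of Lemma 4 is unchanged. Choose the curvatures of coordinate $(k,i)$ from a maximizer for $\delta_i$, and define $Y_{k,i}$ as in (10).

Let $r=\sqrt{2\log(4N)}$ and $\ell_0(W,z)=\mathbb 1\{\max_iY_{k(z),i}\le r\}$. In a cell with no training sample, all $N$ variables are standard normal. So the test loss is at least $3/4-o(1)$. A training sample of device $i$ gives $Y_{k,i}$ the mean $m_i/\sqrt2\ge2r$. So the training loss is at most $1/4+o(1)$. $\square$

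### D. Proofs of Corollaries 1 and 2 and Theorem 4

Write $\kappa(p)=\sigma_0\sqrt{N/T}\,V(p)$, so that $\kappa=\mathbb E\kappa(p(Z))$. Every feasible $f$ satisfies
$$f_t\le(1+\gamma)^k\Theta^kf_{t+k}\qquad(t+k\le T). \tag{11}$$

*Corollary 1.* A constant $f$ gives $\kappa(p)\ge1$, and Cauchy–Schwarz gives $\kappa(p)\le\sqrt N\|\Theta p\|$. Next, $\|\Theta p\|\le N^{-1/2}+\|\Theta p-\mathbf 1/N\|_1$. The last term has mean $\frac2N\sum_i\mathrm{TV}(\sum_j\theta_{ij}\mu_j,\bar\mu)$. This proves (6).

For (7), apply (11) with $k_t=\min\{\tau-1,\lfloor(T-t)/2\rfloor\}$. Then $(1+\gamma)^{k_t}\le e$, and the map $t\mapsto t+k_t$ is at most two-to-one. Each value of $k_t$ below $\tau-1$ occurs at most twice, and $\|\Theta^jp\|$ is nonincreasing in $j$. By Cauchy–Schwarz,
$$V(p)^2\le\frac{2e^2}{\sigma_0^2}\sum_t\|\Theta^{k_t+1}p\|^2\le\frac{2e^2}{\sigma_0^2}\cdot\frac{3T}\tau\sum_{j=1}^\tau\|\Theta^jp\|^2 .$$
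Now use $6e^2<45$ and Jensen's inequality. $\square$

*Theorem 4(a).* Apply (11) with a fixed $k$ for $t\le T-k$. If $\|f\|_\sigma\le1$, then in the other rounds each entry of $f_t$ is at most $(1+\gamma)^k/(\sigma_0\sqrt N)$. Hence
$$\kappa(p)\le(1+\gamma)^k\big(\sqrt N\|\Theta^{k+1}p\|+k/\sqrt T\big).$$
For a uniformly random permutation matrix $\Pi$, the covariance of $\Pi p$ is a multiple of the projection onto $\mathbf 1^\perp$. So
$$N\,\mathbb E\|\Theta^{k+1}\Pi p(Z)\|^2=1+H\,\frac{\mathrm{tr}\,\Theta^{2k+2}-1}{N-1}\le1+H\lambda^{2k+2}.$$
Take $k=\lfloor\log(1+H)/\log(\Delta/9)\rfloor$. Then $H\lambda^{2k+2}\le1$. Since $1+H\le N$, also $k\le\log_2N\le1.1\sqrt T$. The claim follows from Jensen's inequality and $\sqrt2+1.1<3$. $\square$

*Theorem 4(b).* Here $p$ is uniform on a group $U$ of $N/K$ devices. Let $\varphi(j)=(1+\gamma)^{-\mathrm{dist}(j,U)}$, with $\varphi(j)=0$ if $j$ is not connected to $U$. Then $\varphi\le(1+\gamma)\Theta\varphi$, so $f=(\varphi,\dots,\varphi,\mathbf 1)$ is feasible. Its objective value is at least $T/(1+\gamma)$. Since $T\ge N$ and $\|\varphi\|\ge1$, we have $\|f\|_\sigma^2\le2\sigma_0^2T\|\varphi\|^2$.

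At most $|U|\Delta^h$ devices lie at distance $h$ from $U$. Put $r=\lfloor\log_\Delta K\rfloor$. Since $\Delta\ge2(1+\gamma)^2$,
$$\|\varphi\|^2\le\frac NK\sum_{h<r}\frac{\Delta^h}{(1+\gamma)^{2h}}+\frac N{(1+\gamma)^{2r}}\le\frac{2N}{(1+\gamma)^{2r}} .$$
Therefore $\kappa(p)\ge\frac12(1+\gamma)^{r-1}\ge\frac18(1+\gamma)^{\log_\Delta K}$. $\square$

*Corollary 2.* By Fourier expansion, the $j$-step transition probabilities of the lazy walk on a cycle of length $l$ are at most
$$\frac1l\sum_{k=0}^{l-1}\cos^{2j}(\pi k/l)\le\frac1l+\frac C{\sqrt j},$$
where $C$ is an absolute constant. Also $\|\Theta^jp\|^2\le\|\Theta^jp\|_\infty\le\|p\|_\infty$. For the contiguous placement, this gives $N\|\Theta^jp\|^2\le\min\{K,1+CN/\sqrt j\}$. For the interleaved placement, reduction modulo $K$ gives $N\|\Theta^jp\|^2\le1+CK/\sqrt j$. Both upper bounds now follow from (7).

For the lower bounds, let $r=\lceil2\sqrt\tau\rceil$. On the integers, let $\varphi_0(x)=\cos(\pi x/(2r))$ for $|x|<r$, and $\varphi_0(x)=0$ elsewhere. Then
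$$\Theta\varphi_0\ge\cos^2\!\Big(\frac{\pi}{4r}\Big)\varphi_0\ge\Big(1-\frac1{4\tau}\Big)\varphi_0 .$$
For a group $U$, the function $\varphi(j)=\varphi_0(\mathrm{dist}(j,U))$ is a maximum of translates of $\varphi_0$. It therefore satisfies the same inequality.

Put $\vartheta=\min\{1,(1+\gamma)(1-\frac1{4\tau})\}$. If $\tau=\lceil1/\gamma\rceil$, then $\vartheta=1$. If $\tau=T$, then $\vartheta^T\ge3/4$. The sequence with $f_t=\vartheta^{T-t}\varphi$ for $t<T$ and $f_T=\mathbf 1$ is feasible. Its objective value is at least $9T/16$, and $\|f\|_\sigma^2\le2\sigma_0^2T\,|\mathrm{supp}\,\varphi|$. Hence $\kappa^2\gtrsim N/|\mathrm{supp}\,\varphi|$.

The support has at most $N/K+2r$ points for the contiguous placement, and at most $2rN/K$ points for the interleaved one. Together with $\kappa\ge1$, this proves both lower bounds. $\square$

## References

[1] Z. Wu, Z. Xu, H. Yu, and J. Liu, "Information-theoretic generalization analysis for topology-aware heterogeneous federated edge learning over noisy channels," arXiv:2310.16407, 2023.

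[2] T. Sun, D. Li, and B. Wang, "Stability and generalization of decentralized stochastic gradient descent," AAAI, 2021.

[3] T. Zhu, F. He, L. Zhang, Z. Niu, M. Song, and D. Tao, "Topology-aware generalization of decentralized SGD," ICML, 2022.

[4] B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia, "Improved stability and generalization guarantees of the decentralized SGD algorithm," ICML, 2024.

[5] J. Wang, P. Luo, Z. Wen, D. Li, and T. Sun, "Unveiling high-probability generalization in decentralized SGD," arXiv:2605.10205, 2026.

[6] A. Pensia, V. Jog, and P.-L. Loh, "Generalization error bounds for noisy, iterative algorithms," ISIT, 2018.

[7] W. Mou, L. Wang, X. Zhai, and K. Zheng, "Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints," COLT, 2018.

[8] L. P. Barnes, A. Dytso, and H. V. Poor, "Improved information-theoretic generalization bounds for distributed, federated, and iterative learning," *Entropy*, 2022.

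[9] E. Cyffers, M. Even, A. Bellet, and L. Massoulié, "Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging," NeurIPS, 2022.

[10] A. Koskela and T. Kulkarni, "Differential privacy of decentralized learning: Centralized rate conditions and nearly tight guarantees," arXiv:2505.19969.

[11] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," FOCS, 2018.

[12] J. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," NeurIPS, 2022.

[13] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[14] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," SODA, 2019.

[15] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," NeurIPS, 2022.

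[16] B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec, "Refined convergence and topology learning for decentralized SGD with heterogeneous data," AISTATS, 2023.

[17] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the AMS*, 2008.
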